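# Matching the choice of the infeasible AIC in many-regressor heteroskedastic regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AICm criterion of Anatolyev (2026) depends on unknown error variances, and its feasible version estimates them within each candidate model. We ask whether a feasible criterion selects the very model that the infeasible one selects. We assume bounded means and variances, leverages bounded away from one, and independent errors with smooth densities and all moments. The existing feasible version can fail. When one regressor is added to $m$ others, the comparison acquires a spurious term that can be of order $m/\sqrt n$. For $m\gg\sqrt n$, this term can turn the decision into a coin toss or discard a regressor whose $t$-ratio diverges. Estimating the variances once, from a reference model, removes the problem. For any nested candidate set with $\ell$ optional regressors and any admissible number of common controls, the probability of missing the infeasible choice is then at most $C\sqrt{\kappa\ell(1/n+\bar\Delta)}$. Here $\kappa$ is the largest kurtosis of the orthogonalized optional regressors and $\bar\Delta$ is the misspecification of the reference model. When $\bar\Delta=0$, no selection rule improves on this order in the worst case over designs, even under normality.

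**Keywords:** linear regression, model selection, Akaike information criterion, many regressors, conditional heteroskedasticity, leave-one-out estimation, minimax rate.

## 1 Introduction

Anatolyev (2026) derives a version of the Akaike criterion, AICm, that allows for heteroskedasticity and for a number of regressors comparable to the sample size. Its penalty is a ratio of weighted sums of the individual error variances. The feasible version, AICm$^{\rm F}$, replaces these variances by the leave-one-out estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022), recomputed in each model. For asymptotically correct models, the relative error of the estimated penalty vanishes, and asymptotic prediction optimality is preserved.

A researcher, however, reports the selected model, and selection depends on differences of penalties. These can be far smaller than the penalties themselves. It is therefore natural to ask how often a feasible criterion picks exactly the model that AICm would pick if the variances were known. We give three answers, under the regularity conditions of Section 2.

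First, AICm$^{\rm F}$ need not pick that model, even among two candidates. Take a moderately large model with $m$ regressors, and add a regressor that has bounded kurtosis and a $t$-ratio $t$ of order one. Asymptotically, AICm keeps it when $t^2>2$, and AICm$^{\rm F}$ keeps it when
$$t^2+2\alpha t>2 .$$
The coefficient $\alpha$ depends on the leverages and on the level of the regression function. Under the leverage condition of Anatolyev (2026) it is $O(m/\sqrt n)$, and a simple design attains this order. Beyond $m\asymp\sqrt n$, the decision can thus be governed by the sign of $t$.

Second, let the variances be estimated once, from a reference model containing all candidates. Suppose that the candidates are nested and span $\ell$ optional regressors. If the reference model is correct and the orthogonalized optional regressors have bounded kurtosis, the infeasible choice is missed with probability $O(\sqrt{\ell/n})$. This is our main result. It allows proportionally many common controls and misspecified candidates, and it does not require the best candidate to be separated from the others.

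Third, the order $\sqrt{\ell/n}$ is minimax. The infeasible choice can be recovered whenever $\ell=o(n)$, and in the worst case no rule recovers it when $\ell$ is a fixed small fraction of $n$.

The guarantees that we know for feasible criteria under heteroskedasticity concern the ratio of the attained loss to the smallest loss (Andrews 1991, Liu and Okui 2013, Anatolyev 2021, 2026), in the tradition of Li (1987) and Shao (1997). Limit laws for the selected model go back to Shibata (1976), Woodroofe (1982) and Nishii (1984), who assume homoskedasticity and a true model of fixed dimension. We know of no earlier upper or lower bound on the probability of matching an infeasible criterion over a growing candidate set.

Several ingredients are borrowed. Taking variance estimates from one large model is old practice (Mallows 1973, Liu and Okui 2013), so the novelty lies in the guarantee. Leave-one-out variance estimates are known not to be translation invariant; see, for example, Chen (2026). A leverage-driven threshold at $\sqrt n$ appears in Cattaneo, Jansson and Ma (2019) for two-step estimators. Our main proof bounds the gap between the winner and its rivals by varying one coordinate of the data. This idea underlies the isolation lemma (Mulmuley, Vazirani and Vazirani 1987, Beier and Vöcking 2006), and we use it at all scales along the chain of models.

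Section 2 gives the setup. Section 3 analyzes AICm$^{\rm F}$. Section 4 contains the bounds for common variance estimates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 Criteria

We observe $y=g+e\in\mathbb R^n$. The regressors are treated as fixed. The errors are independent, with zero means and covariance matrix $\Sigma=\mathrm{dg}\{\sigma_i^2\}_{i=1}^n$. A model $q$ in the candidate set $Q$ has projection matrix $P(q)$, residual projection $M(q)=I_n-P(q)$, and residuals $\hat e(q)=M(q)y$. The infeasible criterion is
$$AIC_m(q)=\log\big(\hat e(q)'\hat e(q)\big)+pen(q),\qquad pen(q)=2\,\frac{\sum_iP_{ii}(q)\sigma_i^2}{\sum_iM_{ii}(q)\sigma_i^2}.\tag{2.1}$$
The criterion AICm$^{\rm F}$ replaces $\sigma_i^2$ in (2.1) by
$$\hat\sigma_i^2(q)=\frac{y_i\hat e_i(q)}{M_{ii}(q)}.$$
Denote the minimizers of the two criteria by $\hat q_m$ and $\hat q^F$.

### 2.2 Assumptions

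Fix a *reference model* whose column space contains those of all candidates. It may be the largest candidate. Let $\bar M$ be its residual projection, and let $\bar\Delta=g'\bar Mg/n$ measure its misspecification.

**Assumption 1.** *There are positive constants, not depending on $n$ or $i$, such that*

*(i) $\bar M_{ii}\ge \underline C_M$;*

*(ii) $\underline C_\sigma\le\sigma_i^2\le\overline C_\sigma$ and $|g_i|\le\overline C_g$;*

*(iii) $\varepsilon_i=e_i/\sigma_i$ has a positive, continuously differentiable density $f_i$, and for every $p\geq1$,*
$$E|\varepsilon_i|^p+E\big|f_i'(\varepsilon_i)/f_i(\varepsilon_i)\big|^p\le\overline C_p .$$

Parts (i) and (ii) are standard for leave-one-out estimation, and they allow the number of regressors to be proportional to $n$. Part (iii) is stronger than the conditions of Anatolyev (2026). It covers normal and logistic errors and finite normal mixtures, including skewed and bimodal ones. Its role is to control the probability of near ties between models.

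Below, $c$ and $C$ denote positive constants that depend only on those in Assumption 1. They may change from line to line.

### 2.3 Agreement and optimality

We say that a rule $\hat q$ *agrees* with AICm if $\Pr\{\hat q\ne\hat q_m\}\to0$. Any statistic computed from the data and the selected model then coincides, with probability approaching one, with its infeasible counterpart. In particular, prediction optimality passes from $\hat q_m$ to $\hat q$.

Optimality does not imply agreement. Suppose that two nearly correct models share many controls and differ by one regressor. The estimation error in the controls dominates both losses, so every rule is asymptotically optimal. The results of the next section are therefore compatible with Theorem Fm of Anatolyev (2026).

## 3 Model-specific variance estimates

### 3.1 Adding one regressor

Let $Q=\{0,1\}$. Model 0 has $m$ regressors. Model 1 has one more, is correctly specified, and serves as the reference model. Let $u$ be the added regressor, orthogonalized against model 0 and normalized to unit length. Define
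$$\theta=u'g,\qquad \gamma=u'\Sigma u,\qquad a=\sum_{i=1}^n\frac{P_{ii}(0)}{M_{ii}(0)}\,u_ig_i .\tag{3.1}$$
The $t$-ratio of the added regressor, based on its true variance, is $u'y/\sqrt\gamma$. As in Anatolyev (2026), put $\pi_4^4=n^{-1}\sum_iP_{ii}(0)^4$.

**Theorem Sf.** *Let Assumption 1 hold in this setup, and let $n\sum_iu_i^4=O(1)$.*

*(i) Suppose that $m/n\to0$ and $\pi_4=O(m/n)$. Then $a=O(m/\sqrt n)$. If $\theta/\sqrt\gamma\to\vartheta\in\mathbb R$ and $a/\sqrt\gamma\to\alpha\in[-\infty,\infty]$, then*
$$(\hat q_m,\hat q^F)\to^d\big(1\{t^2>2\},\,1\{t^2+2\alpha t>2\}\big),\qquad t\sim N(\vartheta,1).$$
*For infinite $\alpha$, the second indicator is read as $1\{\alpha t>0\}$. Hence AICm$^{\rm F}$ agrees with AICm if and only if $\alpha=0$, which holds when $m=o(\sqrt n)$.*

*(ii) Let $m$ be unrestricted. If $\theta=0$ and $|a|\to\infty$, then $\Pr\{\hat q^F=1\}\to\frac12$. Moreover, there is $c_0>0$ such that if $|\theta|\to\infty$, $\theta a<0$ and $|\theta|\le c_0|a|$, then*
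$$\Pr\{\hat q_m=1,\ \hat q^F=0\}\to1 .$$

The mechanism is simple. Dropping the regressor adds $(u'y)u_iy_i/M_{ii}(0)$ to the $i$th variance estimate. The penalty sums these small changes with weights $P_{ii}(0)$, and their systematic part is $(u'y)\,a$.

Table 1 evaluates the limit in part (i) for an irrelevant regressor.

**Table 1: Limiting probabilities when $\vartheta=0$**

| Absolute value of $\alpha$ | 0 | 1 | 3 | $\infty$ |
|---|---|---|---|---|
| AICm$^{\rm F}$ keeps the regressor | 0.157 | 0.235 | 0.376 | 0.500 |
| AICm$^{\rm F}$ and AICm disagree | 0 | 0.229 | 0.376 | 0.500 |

### 3.2 An example

Split the sample into two groups of size $n/2$. Let model 0 contain a constant and $m-1$ controls that are active only in the first group, where $m\le n/4$ is odd. For definiteness, take the cosines and sines at the first $(m-1)/2$ nonzero Fourier frequencies of that group. The optional regressor is the group dummy.

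Then $u_i=\pm n^{-1/2}$, and the leverages in model 0 are $(2m-1)/n$ in the first group and $1/n$ in the second. Let $g_i=\beta_0+\beta_1$ in the first group and $g_i=\beta_0-\beta_1$ in the second. We obtain
$$\theta=\beta_1\sqrt n,\qquad a=\frac{\sqrt n}{2}\left[\frac{(\beta_0+\beta_1)(2m-1)}{n-2m+1}-\frac{\beta_0-\beta_1}{n-1}\right].$$

Set $\beta_0=1$. With $\beta_1=0$ and $m\to\infty$, $a$ has exact order $m/\sqrt n$, so the threshold $m\asymp\sqrt n$ is sharp. With $m\gg\sqrt n$, part (ii) shows that AICm$^{\rm F}$ discards any negative group effect satisfying
$$n^{-1/2}\ll|\beta_1|\le c\,m/n .$$
When $m\asymp n$, this range includes fixed coefficients. Note also that $a$ changes with $\beta_0$, that is, with the origin from which $y$ is measured. The infeasible criterion does not.

## 4 Common variance estimates

### 4.1 Construction

Estimate the variances once, from the reference model, and use them for every candidate:
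$$\tilde\sigma_i^2=\frac{y_i(\bar My)_i}{\bar M_{ii}},\qquad AIC_m^C(q)=\log\big(\hat e(q)'\hat e(q)\big)+2\,\frac{\sum_iP_{ii}(q)\tilde\sigma_i^2}{\sum_iM_{ii}(q)\tilde\sigma_i^2}.\tag{4.1}$$
The superscript stands for 'common.' Let $\hat q^C$ be the minimizer, with an arbitrary choice if some denominator is not positive. Compared with AICm$^{\rm F}$, this requires at most one additional regression.

### 4.2 Nested candidate sets

Consider a chain of models $0,1,\dots,\ell$ with $\ell\ge1$. Model 0 consists of the common controls, and model $j$ adds one regressor to model $j-1$. Thus $P(j)-P(j-1)=u_ju_j'$, where the vectors $u_j$ are orthonormal. The candidate set $Q$ is any nonempty subset of $\{0,\dots,\ell\}$, so regressors may enter in blocks. Define the largest sample kurtosis
$$\kappa=\max_{1\le j\le\ell}\ n\sum_{i=1}^nu_{ij}^4\ \ge1 .$$

**Theorem Sc.** *Under Assumption 1, for every such candidate set and every $n$,*
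$$\Pr\{\hat q^C\ne\hat q_m\}\le C\sqrt{\kappa\,\ell\,\Big(\frac1n+\bar\Delta\Big)} .\tag{4.2}$$

With bounded kurtosis, agreement holds as soon as $\ell=o(n)$ and $\ell\bar\Delta\to0$. The number of common controls does not enter the bound. In the example of Section 3.2, the probability of disagreement is $O(n^{-1/2})$ for all $m\le n/4$.

To see where the order comes from, take $\kappa=O(1)$ and $\bar\Delta=0$, and multiply the criteria by $n$. For two models $L$ steps apart, the estimation error in the penalty difference is of order $L/\sqrt n$. The difference of the criteria fluctuates on a scale of at least $\sqrt L$. Their ranking is thus reversed with probability of order at most $\sqrt{L/n}$.

Adding these bounds over adjacent pairs alone would already give $\ell/\sqrt n$. The proof avoids this loss by weighting each near tie with the probability that the winner lies in that part of the chain. These weights sum to one at each scale.

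### 4.3 Lower bound

The next result applies to all rules, including randomized ones and those that are not based on a criterion.

**Theorem Sl.** *There are absolute constants $c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let the integers $\ell,s$ satisfy $1\le\ell\le s/4$ and $s\le n/2$. There is a chain with $Q=\{0,\dots,\ell\}$, leverages at most $\frac12$ and $n/s\le\kappa\le2n/s$, and there are two normal data generating processes, such that:*

*(i) both have the same mean $g$, which lies in model $\ell$, and both satisfy $|g_i|\le1$ and $1\le\sigma_i^2\le2$;*

*(ii) every selection rule $\hat q$ satisfies, under at least one of them,*
$$\Pr\{\hat q\ne\hat q_m\}\ge c_1\sqrt{\kappa\ell/n}.$$

Hence, for a correct reference model, (4.2) has the best possible dependence on $n$, $\ell$ and $\kappa$ over this range. The bound holds even for rules that know $g$. It is a worst-case statement over designs. If every candidate has constant leverages, for instance, the AICm penalty is known exactly.

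### 4.4 Non-nested candidate sets

Agreement also holds for a search over all subsets of a bounded number of optional regressors. Suppose that every candidate contains the common controls and lies in their direct sum with an $\ell$-dimensional space $\mathcal U$ orthogonal to them. Distinct candidates have distinct column spaces. Let $\bar\kappa$ be the supremum of $n\sum_iu_i^4$ over unit vectors $u\in\mathcal U$.

**Theorem Sn.** *Let Assumption 1 hold, and let $\ell$ and the number of candidates be bounded. If $\bar\kappa(1/n+\bar\Delta)\to0$, then $\Pr\{\hat q^C\ne\hat q_m\}\to0$.*

No restriction is placed on the collinearity between the optional regressors.

## 5 Concluding remarks

An accurate estimate of the AICm penalty does not guarantee an accurate estimate of the AICm choice. Model-specific leave-one-out estimates can distort the inclusion of a single regressor once there are about $\sqrt n$ controls. Common estimates from a correct reference model recover the infeasible choice among nested models at the minimax rate, even with proportionally many controls.

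Three questions remain open here. We do not claim that the dependence of (4.2) on $\bar\Delta$ is sharp. We have no rate for a growing non-nested search. Finally, our control of near ties uses smooth error densities, so discrete outcomes would need a different argument.

## A Appendix

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_p=(E|Z|^p)^{1/p}$. The notation $Z\preceq b$ means that $\|Z\|_p\le C_pb$ for every $p$. By Hölder's inequality, such bounds can be multiplied.

Put $A_q=AIC_m(q)$, $\tau=\mathrm{tr}\,\Sigma$ and $r_q=\mathrm{tr}(M(q)\Sigma)$. Assumption 1 gives $cn\le r_q\le\tau\le Cn$, and
$$pen(q')-pen(q)=\frac{2\tau}{r_qr_{q'}}\,\mathrm{tr}\big((P(q')-P(q))\Sigma\big).\tag{A.1}$$
The penalty in (4.1) obeys the same identity with $\tilde\sigma_i^2$ in place of $\sigma_i^2$. Let $\Delta_{pen}(q)$ be that penalty minus $pen(q)$. Ties between the $A_q$ have probability zero and are ignored.

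Let $p(y)$ be the density of $y$, and let $\psi=-\nabla\log p(y)$. The pairs $(e_i,\psi_i)$ are independent across $i$ and have bounded moments of all orders. Integration by parts gives $E\psi_i=0$ and $E[\psi_ie_i]=1$. Also, $\sup f_i\le\int|f_i'|\le C$.

We use two published inequalities.

**(W)** (Whittle 1960.) Let $x$ have independent centered coordinates with bounded moments of all orders. For nonrandom $v$ and $B$, we have $v'x\preceq|v|$ and $x'Bx-E[x'Bx]\preceq\|B\|_F$.

**(RV)** (Rudelson and Vershynin 2015, Theorem 1.1.) Let $x$ have independent coordinates with densities bounded by $K$. Its orthogonal projection on any $L$-dimensional subspace has a density bounded by $(C_0K)^L$, where $C_0$ is absolute.

### A.1 Auxiliary Lemmas

For nonrandom $v\in\mathbb R^n$, define $\delta(v)=\sum_iv_i(\tilde\sigma_i^2-\sigma_i^2)$. This is a quadratic polynomial in $y$.

**Lemma D.** Under Assumption 1, both $\delta(v)$ and $|\nabla\delta(v)|$ are $\preceq|v|\,(1+\sqrt{n\bar\Delta})$.

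**Proof of Lemma D.** Let $D=\mathrm{dg}\{v_i/\bar M_{ii}\}$, so that $\|D\|_F\le C|v|$. Then
$$\delta(v)=\big(e'D\bar Me-E[e'D\bar Me]\big)+g'D\bar Me+e'D\bar Mg+g'D\bar Mg .$$
By (W) and the boundedness of $g_i$, the first two terms are $\preceq|v|$. The last two are $\preceq|v||\bar Mg|$, and $|\bar Mg|=\sqrt{n\bar\Delta}$.

The gradient is $D\bar My+\bar MDy$. Its norm is at most $|D\bar Me|+|D\bar Mg|+|De|+|Dg|$, and (W) applied to the squared norms gives the same bound. □

The next two lemmas concern the chain of Section 4.2. Fix $0\le k<k'\le\ell$, and define
$$L=k'-k,\qquad \Pi=P(k')-P(k),\qquad N=\mathrm{rk}\,M(k'),$$
$$Y=y'\Pi y,\qquad R=y'M(k')y,\qquad T=\log(1+Y/R).$$
Thus $T$ is the decrease in the log residual sum of squares from model $k$ to model $k'$. Put
$$\dot y=\frac{R}{2Y}\Pi y-\frac12M(k')y,\qquad S=\frac R{2Y}\big(L-2-\psi'\Pi y\big)-\frac12\big(N-\psi'M(k')y\big).$$
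Let $\phi=1$ if $L\ge16$, and $\phi=\min\{1,nT\}$ if $L<16$. For a polynomial $\chi(y)\ge1$, define
$$Z=\phi\chi|S|+\phi\,|\nabla\chi|\,|\dot y|+n\chi\,1\{L<16\}.$$

**Lemma T.** Let Assumption 1 hold. Let $Q'\subset Q$ lie in one of the intervals $[0,k]$ and $[k',\ell]$, and let $Q''$ be the part of $Q$ in the other interval. Suppose that both sets are nonempty, and put $G=\min_{Q''}A_q-\min_{Q'}A_q$. Then, for every $w>0$,
$$E\big[\phi\,1\{\hat q_m\in Q',\ G\le w\sqrt\chi\}\big]\le\pi w\,E\big[Z\,1\{\hat q_m\in Q'\}\big].$$

**Proof of Lemma T.** Almost surely,
$$y=P(k)y+|M(k)y|\Big(\sqrt{1-e^{-T}}\,v_1+e^{-T/2}v_2\Big),$$
where $v_1$ and $v_2$ are unit vectors in the ranges of $\Pi$ and $M(k')$. Condition on $P(k)y$, $|M(k)y|$, $v_1$ and $v_2$. Polar coordinates in the two ranges show that $T\in(0,\infty)$ has conditional density
$$p_*(T)\propto(1-e^{-T})^{L/2-1}e^{-NT/2}\,p(y).$$
Since $e^T-1=Y/R$, differentiation gives $dy/dT=\dot y$ and $d\log p_*/dT=S$.

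Set $h=\phi\chi p_*$. This function of $T$ is locally absolutely continuous, and $|h'|\le Zp_*$ almost everywhere. As $T$ varies, $y$ stays in a bounded set, so $p(y)$ and $\chi(y)$ are bounded. Hence $h\to0$ as $T\to\infty$. Also $h\to0$ as $T\to0$, because either $L\ge16$ or $\phi\le nT$.

Now consider how the criteria vary with $T$:

- For $q\le k$, $A_q$ is constant.
- For $q\ge k'$, $A_q+T$ is constant.
- For $k<q<k'$, the residual sum of squares is $|M(k)y|^2(1-b_q+b_qe^{-T})$ with a constant $b_q\in[0,1]$. So $A_q$ is nonincreasing and $A_q+T$ is nondecreasing.

It follows that $\{\hat q_m\in Q'\}$ is a possibly empty interval $\mathcal T$ of values of $T$. It starts at $0$ if $Q'\subset[0,k]$, and extends to $\infty$ if $Q'\subset[k',\ell]$. In either case $h$ vanishes at one end, so
$$\sup_{\mathcal T}h\le\int_{\mathcal T}Zp_*\,dT .$$

Moreover, $G$ is an affine function of $T$ with slope $\pm1$, and $G\ge0$ on $\mathcal T$. Since $\chi\geq1$,
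$$1\{0\le G\le w\sqrt\chi\}\le\frac{2w^2\chi}{w^2+G^2}.$$
The conditional expectation on the left side of the lemma is therefore at most
$$2w\int_{\mathcal T}\frac{w\,h}{w^2+G^2}\,dT\le\pi w\sup_{\mathcal T}h\le\pi w\int_{\mathcal T}Zp_*\,dT .$$
Take expectations. □

**Lemma Z.** Under Assumption 1, if $\chi\preceq1$ and $|\nabla\chi|\preceq1$, then $\|Z\|_3\le Cn/\sqrt L$.

**Proof of Lemma Z.** Apply (W) to $\psi+e$, $\psi$ and $e$, and use polarization. This gives $\psi'\Pi e-L\preceq\sqrt L$ and $\psi'M(k')e-N\preceq\sqrt n$. By (W) again,
$$\psi'\Pi g\preceq|\Pi g|,\qquad \psi'M(k')g\preceq\sqrt n,\qquad |\Pi e|\preceq\sqrt L,\qquad R\preceq n .$$
Since $|\Pi g|\le\sqrt Y+|\Pi e|$, there is a random variable $\zeta\preceq1$ such that
$$|S|+|\dot y|\le\zeta\Big(\frac{R\sqrt L}Y+\frac R{\sqrt Y}+\sqrt n\Big).\tag{A.2}$$

Let $L\ge16$. The unit ball in $\mathbb R^L$ has volume at most $(C/L)^{L/2}$. Hence (RV) gives $\Pr\{Y\le xL\}\le(Cx)^{L/2}$ for all $x>0$, whatever $\Pi g$ is. So $\Pr\{L/Y>x\}\le Cx^{-8}$, and $\|L/Y\|_6\le C$. By (A.2),
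$$Z\le\zeta'\,\frac n{\sqrt L}\Big(1+\frac LY\Big)\quad\text{with }\zeta'\preceq1,$$
and Hölder's inequality gives the claim.

Let $L<16$. Then $\phi\le\min\{1,nY/R\}$, so $\phi R/Y\le n$ and $\phi R/\sqrt Y\le\sqrt{nR}$. By (A.2), $Z\preceq n$. □

### A.2 Proofs of Theorems

**Proof of Theorem Sf.** Put $z=u'y$, $R=\hat e(1)'\hat e(1)$ and $W=\mathrm{dg}\{P_{ii}(0)/M_{ii}(0)\}$. Let $B_q=\sum_i\hat\sigma_i^2(q)$. Because $\sum_iM_{ii}(q)\hat\sigma_i^2(q)=\hat e(q)'\hat e(q)$, the feasible penalty of model $q$ is $2B_q/\hat e(q)'\hat e(q)-2$.

We have $\hat e(0)=\hat e(1)+zu$ and $M_{ii}(0)=M_{ii}(1)+u_i^2$. Therefore $\hat e(0)'\hat e(0)=R+z^2$, and
$$B_0=B_1-\hat\gamma+z(z+a+u'We),\qquad \hat\gamma=\sum_i\frac{u_i^2\hat\sigma_i^2(1)}{M_{ii}(0)} .$$
Multiply $AIC_m^F(0)-AIC_m^F(1)$ by $R+z^2$. We find that $\hat q^F=1$ when the following quantity is positive, and $\hat q^F=0$ when it is negative:
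$$\Lambda^F=(R+z^2)\log\Big(1+\frac{z^2}R\Big)+2z(z+a+u'We)-2\hat\gamma-2z^2\frac{B_1}R.\tag{A.3}$$
By (A.1), $\hat q_m$ is determined in the same way by
$$\Lambda=R\log\Big(1+\frac{z^2}R\Big)-\frac{2\tau R}{r_0r_1}\,\gamma .\tag{A.4}$$

Here $\hat\sigma_i^2(1)=\tilde\sigma_i^2$ and $\bar\Delta=0$. Lemma D gives
$$R=r_1+O_P(\sqrt n),\qquad B_1=\tau+O_P(\sqrt n),\qquad \hat\gamma=\gamma+u'W\Sigma u+o_P(1).$$
Also $u'We=O_P(1)$, and $(z-\theta)/\sqrt\gamma\to^dN(0,1)$ by Lyapunov's theorem.

(i) The Cauchy–Schwarz inequality gives $|a|\le|Wg|\le C\sqrt n\,\pi_4=O(m/\sqrt n)$, and
$$|Wu|^2\le C\sqrt n\,\pi_4^2\Big(\sum_iu_i^4\Big)^{1/2}\to0 .$$
Further, $\tau/r_q\to1$ and $z=O_P(1)$. Hence
$$\Lambda=z^2-2\gamma+o_P(1),\qquad \Lambda^F=z^2+2az-2\gamma+o_P(1).$$
The stated limit follows, after division of $\Lambda^F$ by $|a|$ if $\alpha$ is infinite. For $\alpha\neq0$, the two limiting indicators differ on an interval of values of $t$, which has positive probability.

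(ii) If $\theta=0$, then $\Lambda^F=2az+O_P(1)$, which gives the first claim.

Now let $|\theta|\to\infty$, and note that $|\theta|\le|g|\le C\sqrt n$. With probability approaching one, all of the following hold:
$$\tfrac12\le z/\theta\le2,\qquad z^2/R\le C,\qquad |u'We|\le|z|,\qquad \hat\gamma>0,\qquad B_1>0 .$$
On this event, (A.3) gives $\Lambda^F\le C|z|(|z|-c|a|)$, because $az<0$. This is negative if $c_0$ is small enough. In (A.4), the first term diverges and the second is $O_P(1)$, so $\Lambda>0$ with probability approaching one. □

**Proof of Theorem Sc.** Put $\rho=\sqrt{\kappa/n}\,(1+\sqrt{n\bar\Delta})$. It suffices to prove the bound $C\rho\sqrt\ell$, and we may assume that $\rho\sqrt\ell\le1$.

*Step 1: errors in penalty differences.* Let $d_j=\delta\big((u_{ij}^2)_i\big)$, and define $\xi\ge0$ by
$$\xi^2=\delta\big((1/n)_i\big)^2+\delta\big((M_{ii}(\ell)/n)_i\big)^2+\frac1n\sum_{j=1}^\ell d_j^2 .$$
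Every vector to which $\delta$ is applied here has norm at most $\sqrt{\kappa/n}$. By Lemma D, each such $\delta$ and the norm of its gradient are $\preceq\rho$. The errors in the plug-in estimates of $\tau$ and of every $r_q$ are at most $2n\xi$ in absolute value.

For a small constant $c_2$, let $\mathcal G=\{\xi\le c_2,\ \max_j|d_j|\le c_2\}$. Chebyshev's inequality gives
$$\Pr(\mathcal G^c)\le C\ell\rho^2\le C\rho\sqrt\ell .$$
On $\mathcal G$, the denominators in (4.1) are positive. Comparing (A.1) with its estimated counterpart, we obtain for $q<q'$
$$|\Delta_{pen}(q')-\Delta_{pen}(q)|\le\frac Cn\sum_{q<j\le q'}(|d_j|+\xi).\tag{A.5}$$
By (A.1), $pen(q')-pen(q)\ge c(q'-q)/n$. Choose $c_2$ so that the right side of (A.5) is at most half of this lower bound on $\mathcal G$.

For a nonempty set $J\subset\{1,\dots,\ell\}$, define the polynomial
$$\chi_J=1+\rho^{-2}\Big(\xi^2+\frac1{\#J}\sum_{j\in J}d_j^2\Big).$$
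Minkowski's and Hölder's inequalities give $\chi_J\preceq1$ and $|\nabla\chi_J|\preceq1$, uniformly in $J$.

Suppose that $\mathcal G$ occurs and $\hat q^C\neq\hat q_m$. Let $J$ contain all $j$ with $\min\{\hat q_m,\hat q^C\}<j\le\max\{\hat q_m,\hat q^C\}$. Since $\hat q^C$ minimizes $A_q+\Delta_{pen}(q)$, (A.5) yields
$$0\le A_{\hat q^C}-A_{\hat q_m}\le C\,\frac{\#J}n\,\rho\sqrt{\chi_J}.\tag{A.6}$$

*Step 2: covering the disagreements.* We use two nonrandom families of configurations $(k,k',Q',J)$, with $0\le k<k'=k+L\le\ell$.

- *Short:* $1\le L\le31$ and $k$ is arbitrary. The set $Q'$ is $Q\cap\{k\}$ (left) or $Q\cap\{k'\}$ (right), and $J=(k,k']$.
- *Long:* $L\ge16$ is a power of two and $k$ is a multiple of $L$. The set $Q'$ is $Q\cap(k-L,k]$ (left) or $Q\cap[k',k'+L)$ (right), and $J=(k-3L,k'+3L]\cap(0,\ell]$.

Discard configurations in which $Q'$ or $Q''$ is empty. We claim that every disagreement has a configuration with $\hat q_m\in Q'$ and $\hat q^C\in Q''$, and with $J$ as required for (A.6).

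Let $D=|\hat q^C-\hat q_m|$. If $D\le31$, take the two selected models as $k$ and $k'$. Otherwise, take the power of two $L$ with $2L\le D<4L$. If $\hat q^C>\hat q_m$, let $k$ be the smallest multiple of $L$ that is at least $\hat q_m$. Then $k'<\hat q_m+2L\le\hat q^C$, and the left configuration works. If $\hat q^C<\hat q_m$, let $k'$ be the largest multiple of $L$ that is at most $\hat q_m$, and use the right configuration.

In all cases $\#J\le7L$. By (A.6), the chosen configuration satisfies
$$G\le w\sqrt{\chi_J},\qquad w=CL\rho/n .$$

It also satisfies $\phi\ge c$. This needs proof only for $L<16$, where $k$ and $k'$ are the two selected models. One of the two criteria prefers $k'$ to $k$, so $T$ is at least the corresponding penalty difference. On $\mathcal G$, both penalty differences are at least $c/n$.

*Step 3: summation.* By Step 2 and Lemma T,
$$\Pr\{\hat q^C\ne\hat q_m,\ \mathcal G\}\le C\sum_{\text{configurations}}\frac{L\rho}n\,E\big[Z\,1\{\hat q_m\in Q'\}\big].$$
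Group the configurations by family, side and length $L$. Within a group, the sets $Q'$ are disjoint, and there are at most $31\ell/L$ of them. By Lemma Z, the group contributes at most
$$C\frac{L\rho}n\,E[\max Z]\le C\frac{L\rho}n\Big(\sum\|Z\|_3^3\Big)^{1/3}\le C\rho\sqrt L\Big(\frac\ell L\Big)^{1/3}=C\rho\,\ell^{1/3}L^{1/6}.$$
There are at most 62 short groups. The long groups have dyadic lengths $L\le\ell$, so their contributions form a geometric series. The total is at most $C\rho\sqrt\ell$. Adding $\Pr(\mathcal G^c)$ completes the proof. □

**Proof of Theorem Sl.** All constants in this proof are absolute. Let model 0 be empty. For $j\le\ell$, put
$$u_{ij}=\sqrt{2/s}\,\cos\big(\pi j(i-\tfrac12)/s\big)\quad\text{for }i\le s,$$
and $u_{ij}=0$ for $i>s$. These vectors are orthonormal. The leverages are at most $2\ell/s\le\frac12$, and $n/s\le\kappa\le2n/s$.

Under process $h\in\{0,1\}$, the errors are normal, with variance $\lambda_h$ for $i\le s$ and variance 1 otherwise. Take $\lambda_0=1$ and $\lambda_1=1+s^{-1/2}$. The mean is $g=\theta u_\ell$, with $\theta$ chosen below.

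*Step 1: the two thresholds.* Under process $h$,
$$pen(q)=\frac{2q}{H_h-q},\qquad H_h=s+\frac{n-s}{\lambda_h}.$$
Here $H_0=n$ and $H_0-H_1\ge n/(4\sqrt s)$. Let $x_{hq}$ be the value of $pen(\ell)-pen(q)$ under process $h$. The derivative of this difference in $H$ is at most $-2(\ell-q)/n^2$ on $[H_1,H_0]$. Hence
$$x_{1q}-x_{0q}\ge\frac{\ell-q}{2n\sqrt s}.\tag{A.7}$$

Put $z_j=u_j'y$ and $R=y'M(\ell)y$. With the variances of process $h$, AICm selects model $\ell$ exactly when
$$z_\ell^2>b_h:=\max_{q<\ell}\Big[R(e^{x_{hq}}-1)-\sum_{q<j<\ell}z_j^2\Big].$$
The term $q=\ell-1$ shows that $b_h>0$.

Define $F(q)=(n-\ell)(e^{x_{0q}}-1)-(\ell-q)$. Since $\ell\le n/8$, we have $\ell\le F(0)\le1.4\,\ell$ and
$$F(q)-F(q+1)\ge\frac{2(n-\ell)}n-1\ge\frac34 .$$
Set $\theta=\sqrt{F(0)}$. Then $g_i^2\le2.8\,\ell/s<1$.

*Step 2: a set on which the two choices differ.* Let $U=\sum_{i\le s}e_i^2-(u_\ell'e)^2$, where $e=y-g$. Let $\mathcal E$ be the event that
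$$|R-(n-\ell)|\le B\sqrt n,\qquad \max_{q<\ell}\Big|\sum_{q<j<\ell}(z_j^2-1)\Big|\le B\sqrt\ell,\qquad U\ge s-B\sqrt s .$$
By Chebyshev's and Kolmogorov's inequalities, $\Pr_0(\mathcal E)\ge\frac12$ for a large absolute $B$. Under process 0, $z_\ell\sim N(\theta,1)$ is independent of $(\mathcal E,b_0,b_1)$.

On $\mathcal E$, the expression maximized in $b_0$ is within $C\sqrt\ell$ of $F(q)$ for every $q$. So $|b_0-\theta^2|\le C\sqrt\ell$, and the maximizer $q^*$ is at most $C\sqrt\ell$. Since also $q^*\le\ell-1$, we have $\ell-q^*\ge c\ell$. For $n\ge n_0$, $R\ge n/2$ on $\mathcal E$. Then (A.7) at $q^*$ gives
$$b_1-b_0\ge c_3\ell/\sqrt s$$
for some $c_3>0$. The two infeasible choices therefore differ on
$$\mathcal D=\mathcal E\cap\Big\{\sqrt{b_0}<z_\ell<\sqrt{b_0+c_3\ell/\sqrt s}\Big\}.$$
On $\mathcal E$, this interval for $z_\ell$ lies within a bounded distance of $\theta$ and has length at least $c\sqrt{\ell/s}$. Hence $\Pr_0(\mathcal D)\ge c\sqrt{\ell/s}$.

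*Step 3: comparison of the processes.* Let $p_h$ be the density of $y$ under process $h$. On $\mathcal E$,
$$\log\frac{p_1}{p_0}=-\frac s2\log\lambda_1+\frac{1}{2(\sqrt s+1)}\sum_{i\le s}e_i^2\ge-\frac{\sqrt s}2+\frac{s-B\sqrt s}{2(\sqrt s+1)}\ge-\frac{B+1}2 .$$
At each point of $\mathcal D$, any decision misses at least one of the two infeasible choices. The two error probabilities thus sum to at least
$$\int_{\mathcal D}\min\{p_0,p_1\}\ge c\sqrt{\ell/s}\ge c\sqrt{\kappa\ell/(2n)} .\qquad\square$$

**Proof of Theorem Sn.** It suffices to show that the two criteria rank each pair $q\ne q'$ alike with probability approaching one. Write
$$P(q)-P(q')=\sum_{j=1}^\ell\lambda_jv_jv_j',$$
with orthonormal $v_j\in\mathcal U$ and $\lambda:=|\lambda_1|=\max_j|\lambda_j|>0$.

By Lemma D, the plug-in estimates of $\tau/n$, $r_q/n$, $r_{q'}/n$ and each $v_j'\Sigma v_j$ have errors $o_P(1)$. Then (A.1) gives
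$$|pen(q)-pen(q')|\le C\ell\lambda/n,\qquad \Delta_{pen}(q)-\Delta_{pen}(q')=o_P(\lambda/n).$$

Consider the quadratic form
$$F(y)=e^{A_q}-e^{A_{q'}}=e^{pen(q)}y'M(q)y-e^{pen(q')}y'M(q')y .$$
Both terms are $O_P(n)$. If the two criteria rank the pair differently, then $|A_q-A_{q'}|\le|\Delta_{pen}(q)-\Delta_{pen}(q')|$. So, for every $\epsilon>0$, the probability of different rankings is at most
$$\Pr\{|F(y)|\le\epsilon\lambda\}+o(1).$$

Condition on the component of $y$ orthogonal to $v_1$. Then $F$ is a quadratic polynomial in $v_1'y$. Its leading coefficient is
$$-e^{pen(q)}\lambda_1+\big(e^{pen(q)}-e^{pen(q')}\big)v_1'M(q')v_1,$$
which has absolute value at least $\lambda/2$ for large $n$. The set of values of $v_1'y$ on which $|F|\le\epsilon\lambda$ thus has Lebesgue measure at most $C\sqrt\epsilon$.

The conditional density of $v_1'y$ is bounded by the integral of the absolute value of its derivative. That integral is the conditional expectation of $|v_1'\psi|$. Therefore
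$$\Pr\{|F(y)|\le\epsilon\lambda\}\le C\sqrt\epsilon\,E|v_1'\psi|\le C\sqrt\epsilon .$$
Let $n\to\infty$ and then $\epsilon\to0$. □
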